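# User-Level Private Convex Optimization with Released Iterates: A Tight Cubic Barrier for Concentrated Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Asi and Liu gave an algorithm for user-level private stochastic convex optimization that attains the optimal rate and can release all of its iterates. With $n$ users holding $m$ samples each, its excess risk decays as $1/\sqrt m$. We show that this rate cannot be kept if the privacy guarantee is strengthened from $(\varepsilon,\delta)$-DP to $\rho$-zCDP, and we determine what is lost. Let $\kappa=\sqrt d/(n\sqrt\rho)$ be the item-level cost of privacy. For $d^{-1/6}\lesssim\kappa\le1$, every first-order algorithm whose query points satisfy $\rho$-zCDP has excess risk $\Omega(\kappa^3)$, however large $m$ is. This holds even with secret memory and exponentially many queries, whereas the packing bound is exponentially small. We also give an algorithm in this model with risk $\tilde O(1/\sqrt{nm}+\kappa/\sqrt m+\kappa^3)$. Additional samples per user therefore help until $m\approx\kappa^{-4}$ and then stop helping. For $\beta$-smooth losses, the tight barrier is $\min\{\kappa^3,\beta\kappa^6\}$.

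## 1 Introduction

The goal of stochastic convex optimization (SCO) is to solve

$$\text{minimize}\quad L_{\mathcal P}(x):=\mathbb E_{z\sim\mathcal P}[\ell(x;z)]\qquad\text{subject to}\quad x\in\Theta\subset\mathbb R^d$$

using samples from $\mathcal P$. In its user-level private version, $n$ users hold $m$ samples each, and the algorithm must hide the replacement of all the data of any one user.

Levy et al. [LSA+21] showed that the cost of privacy can fall as $1/\sqrt m$, because the users' average gradients are close to one another. Bassily and Sun [BS23] obtained the optimal rate for smooth losses, subject to an upper bound on $m$. Ghazi et al. [GKK+23] handled non-smooth losses with an inefficient algorithm. Asi and Liu [AL24] removed these restrictions. Their polynomial-time algorithm has excess risk $\tilde O(1/\sqrt{nm}+\sqrt d/(n\sqrt m\,\varepsilon))$ as soon as $n\gtrsim\log(mdn/\delta)/\varepsilon$.

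Their algorithm protects every point at which it evaluates a gradient, and not only its output. This matters in federated learning, where a model must be sent to a device before a gradient can be computed there. The guarantee, however, is approximate DP. It relies on a concentration test that accepts a bad dataset with small probability.

It is natural to ask for the same result under zero-concentrated DP (zCDP) [BS16], which ordinary noisy gradient descent satisfies. Write

$$\kappa:=\frac{\sqrt d}{n\sqrt\rho}.$$

A packing argument shows that $\rho$-zCDP requires $\kappa\lesssim1$. Beyond this threshold, it bounds the risk from below only by $\exp(-O(\kappa^{-2}))$. One might therefore expect the guarantees of [AL24] to carry over to zCDP once $n$ exceeds $\sqrt{d/\rho}$ by a logarithmic factor.

### 1.1 Contributions and Technical Overview

We show that they do not. If the query points satisfy zCDP, the risk cannot fall below order $\kappa^3$ (Theorem 3.1). We also show that this is the only loss, up to logarithmic factors (Theorem 4.1). Table 1 summarizes the results.

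| | Privacy guarantee | Excess risk | Number of users |
|---|---|---|---|
| [AL24] | $(\varepsilon,\delta)$-DP, all queries | $\lesssim\frac1{\sqrt{nm}}+\frac{\sqrt d}{n\sqrt m\varepsilon}$ | $n\gtrsim1/\varepsilon$ |
| Packing, as in [BS16] | zCDP, output | $\ge e^{-O(\kappa^{-2})}$ | $n\sqrt\rho\ge\sqrt d$ |
| **Theorem 3.1** | zCDP, all queries | $\gtrsim\kappa^3$ | $\sqrt d\le n\sqrt\rho\lesssim d^{2/3}$ |
| **Theorem 4.1** | zCDP, all queries | $\lesssim\frac1{\sqrt{nm}}+\frac\kappa{\sqrt m}+\kappa^3$ | $n\sqrt\rho\gtrsim\sqrt d$ |

*Table 1: Bounds for Lipschitz convex losses. The two upper bounds omit logarithmic factors.*

The first two terms of our upper bound are the known optimal rate for unrestricted algorithms [LSA+21], with $\sqrt\rho$ in the role of $\varepsilon$. In the range of Theorem 3.1, the third term dominates once $m\ge\kappa^{-4}$, and our two theorems then match each other.

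Equivalently, when $m$ is large, reaching risk $\alpha$ takes $\tilde\Theta(\alpha^{-1/3}\sqrt{d/\rho})$ users. In this form, the condition $n\sqrt\rho\lesssim d^{2/3}$ becomes $d\gtrsim1/\alpha^2$, the usual high-dimensional regime of non-smooth optimization.

**The lower bound.** All users hold the same function. It is large away from the kernel of a random matrix $A$, and it hides a chain of $K$ vectors inside that kernel. Each step along the chain requires a query that is close to the kernel and far from the span of the previous such queries. The algorithm may learn $A$ in secret, but it must make these queries in public, and each one reveals $\Omega(d)$ bits about $A$. Group privacy allows only $n^2\rho$ bits, so $K\lesssim\kappa^{-2}$. Failing to finish the chain costs $K^{-3/2}\approx\kappa^3$.

**The algorithm.** We run an accelerated method in secret and publish only a blurred copy of its path. The path consists of about $\kappa^{-2}$ short pieces. We locate the start of each piece accurately and track the rest by tree aggregation, which gives a blur of norm $\tilde O(\kappa^3)$.

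The blur is strongly correlated across steps, so its effect on the gradients does not average out. We remove this effect by polynomial extrapolation: queries around the blurred point suffice to recover the smoothed gradient at the *secret* point. Finally, we replace the pass-or-fail test of [AL24] by a weight that gradually turns off the published signal when users disagree.

### 1.2 Related Work

Later work on user-level SCO has improved the running time [LLA24] and allowed heavy tails [Low26], under approximate DP. Levy et al. [LSA+21] proved a lower bound of order $e^{-\varepsilon n}$ that is independent of $m$. We are not aware of an earlier polynomial bound of this kind. Learner-private optimization [XXY21] also considers an observer of the queries, but its goal is to hide the minimizer.

The closest work is that of Menart and Nikolov [MN25], who bound the number of calls to a zCDP or information-limited oracle. They also combine a Nemirovski-type function with a random subspace. Their oracle processes only the current batch of gradients, and their argument needs fewer than $d$ distinct queries so that the subspace remains unknown. In that model, $\Omega(d/\alpha^2)$ bits must be transmitted. We allow secret memory and exponentially many queries, and we bound the attainable risk. The corresponding amount of information in our model is $\tilde\Theta(d/\alpha^{2/3})$.

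Our hard function uses the chain of Nemirovski [Nem94], a variant of the wall of Bubeck et al. [BJL+19], and the smoothing of Guzmán and Nemirovski [GN15]. The idea of forcing robustly independent queries near a random kernel comes from the memory lower bound of Marsden et al. [MSSV22].

Our algorithm uses tree aggregation [DNPR10, CSS11], iterative clipping [BDKU20], and FriendlyCore weights [TCK+22, AL24]. Its optimizer is related to gradient sliding [Lan16] and ball acceleration [CJJ+20], where the exponent $2/3$ also appears. Gaussian reweighting of gradients is used in [CJJ+23]. Extrapolation lets us undo a random shift about $\sqrt d$ times longer than reweighting alone can.

## 2 Preliminaries

The domain $\Theta$ is a closed convex subset of the unit ball, and $\Pi$ is the projection onto it. Every loss $\ell(\cdot;z)$ is convex, $1$-Lipschitz and $\beta$-smooth on $\mathbb R^d$, where $\beta=\infty$ means that no smoothness is assumed. Other Lipschitz constants and radii follow by rescaling.

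A dataset is $\mathcal D=(Z_1,\dots,Z_n)$ with $Z_i\in\mathcal Z^m$. We write $L(x;Z_i)$ for the average loss of user $i$, and $L_{\mathcal D}$ for the average over users. Utility is measured for $\mathcal D\sim\mathcal P^{nm}$, while privacy must hold for all datasets.

### 2.1 Differential Privacy

Two datasets are neighbors if they differ in one user.

**Definition 2.1.** A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal M(\mathcal D)\in O]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in O]+\delta$ for all neighbors and all events $O$. It is *$\rho$-zCDP* if the Rényi divergences satisfy $D_a(\mathcal M(\mathcal D)\|\mathcal M(\mathcal D'))\le a\rho$ for all neighbors and all $a>1$.

We use three standard facts [BS16, DR14].

- Under $\rho$-zCDP, the outputs on any two datasets have KL divergence at most $n^2\rho$.
- Under $(\varepsilon,\delta)$-DP, any two datasets satisfy $\Pr[\mathcal M(\mathcal D)\in O]\le e^{n\varepsilon}(\Pr[\mathcal M(\mathcal D')\in O]+n\delta)$.
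- A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

We also use adaptive composition for Gaussians, in the following known form.

**Lemma 2.2.** Consider two finite random sequences. Given the past, suppose that their $t$-th entries have laws $\mathcal N(m_t,\sigma_t^2I)$ and $\mathcal N(m'_t,\sigma_t^2I)$. If $\sum_t\|m_t-m'_t\|^2/(2\sigma_t^2)\le\rho$ along every path, then their divergence $D_a$ is at most $a\rho$ for all $a>1$.

*Proof.* Let $p,p'$ be the joint densities. Completing the square shows that $p^a(p')^{1-a}$ is at most $e^{a(a-1)\rho}$ times the density of the sequence with means $am_t+(1-a)m'_t$. Integrating proves the claim. ∎

### 2.2 First-Order Algorithms with Private Queries

**Definition 2.3.** A *first-order algorithm* adaptively chooses queries $q_1,\dots,q_Q\in\mathbb R^d$. After each query, it receives the value and a subgradient of all $nm$ losses at that point. It has no other access to the data, and its memory, randomness and computation are unrestricted. Its output is the last query $q_Q\in\Theta$. The algorithm has *$\rho$-zCDP queries* if $\mathcal D\mapsto(q_1,\dots,q_Q)$ is $\rho$-zCDP, and likewise for $(\varepsilon,\delta)$-DP.

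The answers and the internal state remain secret. The algorithm of [AL24] fits this model with $(\varepsilon,\delta)$-DP, since it queries private iterates plus data-independent perturbations.

### 2.3 Smoothing and Concentration

For $s>0$, let $\hat\ell(x;z)=\mathbb E\,\ell(x+sY;z)$ with $Y\sim\mathcal N(0,I)$, and define $\hat L$ accordingly. Then $\hat\ell$ is convex, differentiable and $1$-Lipschitz, with gradient $\mathbb E\nabla\ell(x+sY;z)$. Moreover,

$$0\le\hat\ell-\ell\le\min\{s\sqrt d,\ \beta s^2d/2\}.\tag{1}$$

For fixed $x$, Hoeffding's inequality in Hilbert space [Pin94] gives

$$\Pr_{Z\sim\mathcal P^m}\big[\|\nabla\hat L(x;Z)-\nabla\hat L_{\mathcal P}(x)\|>\tau\big]\le2e^{-m\tau^2/8}.\tag{2}$$

## 3 A Lower Bound for Any Number of Samples per User

The following theorem is our main result.

**Theorem 3.1.** There are absolute constants $C,c>0$ for which the following holds. Let $\Theta$ be the unit ball, $m\ge1$ and $\beta\in(0,\infty]$. Consider a first-order algorithm with $Q\le e^{d/6}$ queries, in one of two cases:

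- **(a)** its queries are $\rho$-zCDP, and $\kappa=\sqrt d/(n\sqrt\rho)$;
- **(b)** its queries are $(\varepsilon,\delta)$-DP with $\delta\le e^{-n\varepsilon}/(10n)$, and $\kappa$ stands for $\sqrt{d/(n\varepsilon)}$.

If $Cd^{-1/6}\le\kappa\le1$, then there is a distribution over losses on which, with probability at least $1/3$,

$$L_{\mathcal P}(q_Q)-\min_\Theta L_{\mathcal P}\ \ge\ c\min\{\kappa^3,\beta\kappa^6\}.$$

Case (b) includes pure DP. It also shows that an algorithm with private queries cannot drop the requirement $n\gtrsim\log(1/\delta)/\varepsilon$ of [AL24], even when $n$ is polynomially larger than $d/\varepsilon$.

**The hard function.** Let $K\ge1$ be an integer with $d\ge C_0K^3$, for a large constant $C_0$. Set

$$b=\frac1{\sqrt K},\qquad\gamma=\frac b{4K},\qquad\eta=\frac1{300K},\qquad G=\frac{10}\eta,\qquad r=\frac{\eta b}{21}=\frac{K^{-3/2}}{6300}.$$

Let $A\in\mathbb R^{\lfloor d/2\rfloor\times d}$ have independent $\mathcal N(0,1/d)$ entries, conditioned on $\|A\|\le2$. This event has probability at least $1/2$. Let $v_1,\dots,v_K$ be uniformly random orthonormal vectors in $\ker A$. With $\phi(y)=\sqrt{b^2+\|y\|^2}$, define

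$$\Gamma_k(x)=\max_{j\le k}\{\langle v_j,x\rangle-j\gamma\},\qquad W_k(x)=\min_{a\in\mathbb R^k}\Big\{\phi\Big(x-\sum_{j\le k}a_jv_j\Big)+\frac{\|a\|_1}K\Big\}.$$

Both functions are convex and $1$-Lipschitz. The first is the chain, and the second penalizes long moves in unexplored directions. Let

$$f(x)=\max\big\{G\|Ax\|-3b,\ \ W_K(x)-3b,\ \ \Gamma_K(x),\ \ 3\|x\|-6\big\}.$$

For $0\le k<K$, let $f_k$ be the same expression with $W_k$ and $\Gamma_{k+1}$ in place of $W_K$ and $\Gamma_K$. It depends only on $A,v_1,\dots,v_{k+1}$. The functions $f$ and $f_k$ are convex and $2G$-Lipschitz. The unit vector $x^*=-b\sum_jv_j$ satisfies $Ax^*=0$ and $W_K(x^*)\le2b$, so $f(x^*)\le-b$.

We use the Moreau envelope

$$F(x)=\min_y\Big\{f(y)+\frac Gr\|x-y\|^2\Big\}.$$

It is convex, $2G$-Lipschitz and $(2G/r)$-smooth, and $F(x^*)\le-b$. The minimizing $y$ lies within distance $r$ of $x$. Hence $F(x)$ and $\nabla F(x)$ are determined by the values of $f$ on that ball.

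The distribution $\mathcal P$ is the point mass at the loss $\frac{\min\{1,\beta r\}}{2G}F$, which is $1$-Lipschitz and $\beta$-smooth.

**Exposing queries.** Scan the queries in order, starting with the subspace $S=\{0\}$. Call a query $q$ *exposing* if $\operatorname{dist}(q,S)>10\|Aq\|$, and in that case replace $S$ by $S+\operatorname{span}(q)$. After this update, every query satisfies $\operatorname{dist}(q,S)\le10\|Aq\|$. Let $\mathcal E$ be the event that at least $K$ queries are exposing.

Our first lemma says that later vectors in the chain are invisible near $S$. It covers all such points at once, so we will need no union bound over the queries. The proofs of this section's lemmas are in Appendix A.

**Lemma 3.2.** Let $0\le k<K$, let $S$ be a subspace, and put $S^+=S+\operatorname{span}(v_1,\dots,v_k)$. Suppose that the projection of $v_j$ onto $S^+$ has norm at most $\eta$ for every $j>k$. Then $f(x)=f_k(x)\ge-b/2$ for every $x$ with $\operatorname{dist}(x,S)\le10\|Ax\|+\eta b$.

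It follows that each step along the chain costs an exposing query.

**Lemma 3.3.** For any first-order algorithm, with probability at least $0.9$ over the instance and the algorithm's coins, either $\mathcal E$ occurs or $F(q_Q)\ge-b/2$.

On the other hand, exposing queries are hard to find without knowing $A$.

**Lemma 3.4.** If a sequence of $Q\le e^{d/6}$ queries is independent of $A$, then $\Pr[\mathcal E]\le2e^{-Kd/6}$.

*Proof of Theorem 3.1.* Take $K=\lceil24/\kappa^2\rceil\le25/\kappa^2$. Then $d\ge C_0K^3$ if $C$ is large enough. Whenever $F(q_Q)\ge-b/2$, the excess risk is at least

$$\min\{1,\beta r\}\frac b{4G}\ \ge\ \frac12\min\{r,\beta r^2\}\ \ge\ c\min\{\kappa^3,\beta\kappa^6\}.$$

Suppose that the conclusion of the theorem fails on every instance. Lemma 3.3 then gives $\Pr[\mathcal E]\ge2/3-0.1>1/2$.

Now draw the instance in the same way, but run the algorithm on one fixed dataset. In this second experiment, Lemma 3.4 gives $\Pr[\mathcal E]\le2e^{-Kd/6}$.

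In case (a), the joint laws of the instance and the queries in the two experiments have KL divergence at most $n^2\rho$. Data processing yields

$$n^2\rho\ \ge\ \frac12\ln\frac{e^{Kd/6}}2-\ln2\ \ge\ \frac{Kd}{12}-2\ \ge\ 2n^2\rho-2.$$

This is impossible, since $n^2\rho\ge d>2$.

In case (b), group privacy gives

$$\frac12\le e^{n\varepsilon}\big(2e^{-Kd/6}+n\delta\big)\le2e^{-3n\varepsilon}+\frac1{10}.$$

This is impossible, since $n\varepsilon\ge d$. ∎

## 4 A Matching Algorithm with Private Queries

We now show that the barrier can be reached, while keeping the optimal rate for smaller $m$. Let $N=nmd$ and $\Lambda=C_1\ln N$, where $C_1$ is a large absolute constant.

**Theorem 4.1.** Let $n\ge2$, $\rho\le1$ and $\kappa=\sqrt d/(n\sqrt\rho)\le\Lambda^{-3}$. For every integer $p\ge1$, there is a first-order algorithm with $\rho$-zCDP queries that uses $N^{O(p)}$ queries, projections and real arithmetic operations. With probability at least $3/4$, its excess risk is

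$$O\Big(\frac1{\sqrt{nm}}+\frac{\kappa\log^2N}{\sqrt m}+\min\{\sigma,\beta\sigma^2\}\Big),\qquad\text{where }\sigma=N^{1/p}\kappa^3\log^5N.$$

A constant $p$ gives polynomial time, at the price of an arbitrarily small power of $N$ in the risk. The choice $p=\lceil\ln N\rceil$ leaves only logarithmic factors and makes $e^{O(\log^2N)}$ queries. This is within the budget of Theorem 3.1 whenever $d\gtrsim\log^2N$.

**Parameters.** Set

$$\alpha=\frac{\Lambda^2\kappa}{\sqrt m},\qquad\mu=\Lambda^4\kappa^2,\qquad\tau=\sqrt{\Lambda/m},\qquad\zeta=N^{-8},\qquad A_k=(1-\mu)^{-k}.$$

Let $J$ be the least integer with $A_J\ge1/\alpha$, let $H$ be the power of two in $[N^4,2N^4)$, and let $T=JH$. The scales of the gradient noise, the blur and the smoothing are, respectively,

$$\nu=\frac{\tau\sqrt{T\Lambda}}{n\sqrt\rho},\qquad s_0=\frac{10\mu\sqrt\Lambda}{n\sqrt\rho},\qquad s=4N^{1/p}\sqrt\Lambda\,s_0.$$

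Since $1/n\le\kappa\le\Lambda^{-3}$, we have

$$n\ge\Lambda^3,\quad\mu,\alpha\le\tfrac12,\quad\alpha,\tau,\nu\ge\tfrac1N,\quad A_J\le\tfrac2\alpha,\quad J\le\tfrac\Lambda\mu\le N^2,\quad T\le2N^6.\tag{3}$$

The algorithm has three components. The proofs of this section's lemmas are in Appendix B.

**Recovering a gradient from a blurred point.** The first component uses a secret point $x$ to weight its answers, but only a public point $y$ to choose its queries.

**Lemma 4.2.** Let $g:\mathbb R^d\to\mathbb R^d$ be measurable with $\|g\|\le1$. Let $0<\theta\le1/4$ and $0<\zeta<1/2$, and let $k\ge1$ be an integer with $(2\theta)^k\le\zeta^2/4$. There is an estimator that, given $(x,y)$, evaluates $g$ at $(d/\zeta)^{O(k)}$ independent draws from $\mathcal N(y,(1-\theta^2)s^2I)$. For every fixed $x$ and for $y\sim\mathcal N(x,\theta^2s^2I)$, its output is within $\zeta$ of $\mathbb E\,g(x+sY)$ with probability at least $1-\zeta$.

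**An optimizer with a regular path.** The second component asks for a gradient $g_t$ at each of $T$ points $u_t$, arranged in $J$ blocks. We omit the block index from $u_t$, $v_t$ and $g_t$.

> **Algorithm 1: Secret optimizer**
>
> Fix $x_0=w_0\in\Theta$ and $\eta=4/H$. For $k=0,\dots,J-1$:
>
> 1. Set $a_k=\mu A_{k+1}$ and $v_0=w_k$.
> 2. For $t=0,\dots,H-1$, request $g_t$ at $u_t=(1-\mu)x_k+\mu v_t$, and set $v_{t+1}=\Pi\big(v_t-\eta(a_kg_t+v_t-w_k)\big)$.
> 3. Set $x_{k+1}=\frac1H\sum_tu_t$ and $w_{k+1}=\Pi\big(w_k-\frac{4a_k}{5H}\sum_tg_t\big)$.

**Lemma 4.3.** Let $f$ be convex, differentiable and $1$-Lipschitz, and let $g_t=\nabla f(u_t)+\mathcal N(0,\nu^2I)$ with independent noise. Then $\mathbb Ef(x_J)-\min_\Theta f=O(\alpha)$. Moreover, for every integer $1\le h\le H$,

$$\sum_{k<J}\ \sum_{t<H}\mathbb E\|u_t-u_{\max\{t-h,0\}}\|^2=O(h\mu^2).$$

The hidden constants are absolute and do not depend on $C_1$.

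**A soft concentration test.** Given vectors $X_1,\dots,X_n$, let $n_i=|\{j:\|X_i-X_j\|\le4\tau\}|$, and define

$$\phi_i=\Big(\frac{3n_i}n-2\Big)_+,\qquad\Phi=\sum_i\phi_i,\qquad\psi=\Big(\frac{2\Phi}n-1\Big)_+,\qquad\bar X=\frac1\Phi\sum_i\phi_iX_i.$$

We set $\bar X=0$ if $\Phi=0$. If all pairwise distances are at most $4\tau$, then $\psi=1$ and $\bar X$ is the ordinary mean.

**Lemma 4.4.** Let $n\ge8$, and let two inputs differ in one vector. Then $|\psi-\psi'|\le8/n$. If $\max\{\psi,\psi'\}>0$, then also $\|\bar X-\bar X'\|\le80\tau/n$.

**The full algorithm.** Draw a shift $\varsigma$ uniformly from $\{0,\dots,H-1\}$. For $1\le t<H$, let $h_t$ be the largest power of two dividing $t+\varsigma$, and define the parent of $t$ as $\pi(t)=\max\{t-h_t,0\}$. Let $j_t$ be the number of parent steps from $t$ to $0$. Each step reaches $0$ or deletes a binary one from $t+\varsigma$, so $j_t\le\log_2H+1$.

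Put $R_i=2^{1-i}$ and $i_*=\lceil3\log_2N\rceil$, and define $\theta_t>0$ by

$$\theta_t^2s^2=R_{i_*}^2/(d\Lambda)+j_ts_0^2.$$

The first term on the right is at most $s_0^2$, so the sum is at most $\Lambda s_0^2$. Hence $\theta_t\le N^{-1/p}/4$, and Lemma 4.2 applies with degree $k=16p$. Below, $\operatorname{clip}_R$ is the projection onto the ball of radius $R$ about the origin.

> **Algorithm 2: User-level SCO with zCDP queries**
>
> Maintain a secret weight $\omega$, initially $1$.
>
> $\mathsf{Locate}(x)$: start from $c=0$. For $i=1,\dots,i_*$, set $c\leftarrow c+\omega\operatorname{clip}_{R_i}(x-c)+\mathcal N\big(0,\frac{R_i^2}{d\Lambda}I\big)$. Return $c$.
>
> Run Algorithm 1, and answer its request at $u_t$ as follows.
>
> 1. **Blur.** If $t=0$, set $y_0=\mathsf{Locate}(u_0)$. Otherwise set $y_t=y_{\pi(t)}+\omega\Delta_t+\mathcal N(0,s_0^2I)$. Here $\Delta_t=u_t-u_{\pi(t)}$, unless the sum of $\|u_t-u_{\pi(t)}\|^2$ over all blocks and steps so far, including this step, exceeds $\Lambda\mu^2$. In that case $\Delta_t=0$.
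> 2. **Query.** For each user $i$, obtain $X_i$ from Lemma 4.2 with $g=\nabla L(\cdot;Z_i)$ and $(x,y,\theta)=(u_t,y_t,\theta_t)$. Use the same query points for all users.
> 3. **Aggregate.** Compute $\psi$ and $\bar X$. Set $\omega\leftarrow\min\{\omega,\psi\}$ and $g_t=\bar X+\mathcal N(0,\nu^2I)$.
>
> Output $\Pi(\mathsf{Locate}(x_J))$.

To analyze utility, we use an *ideal run*. In this run $g_t=\nabla\hat L_{\mathcal D}(u_t)+\mathcal N(0,\nu^2I)$, the weight $\omega$ stays at $1$, and neither clipping nor the budget in step 1 is applied. The estimates $X_i$ are computed but not used.

**Lemma 4.5.** In the ideal run, with probability at least $1-1/N$, all users and steps satisfy

$$\|\nabla\hat L(u_t;Z_i)-\nabla\hat L_{\mathcal P}(u_t)\|\le\tau.\tag{4}$$

Moreover, $\mathbb E\hat L_{\mathcal P}(x_J)-\min_\Theta\hat L_{\mathcal P}=O(\alpha+1/\sqrt{nm})$.

*Proof of Theorem 4.1.* The running time follows from (3) and Lemma 4.2.

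*Privacy.* Fix neighbors $\mathcal D,\mathcal D'$ and the shift. Consider the extended transcript that contains all the values of $c$, the points $y_t$, the queries, and the vectors $g_t$. A prefix of this transcript determines the same state of Algorithm 1 for both datasets. It also determines their weights $\omega,\omega'$, and Lemma 4.4 gives $|\omega-\omega'|\le8/n$.

From the first update after which $\omega=\omega'=0$, replace $\bar X$ and $\bar X'$ by zero. This does not change the law of the queries under either dataset, because at weight zero the blurred points no longer depend on the state of Algorithm 1. At all earlier steps, $\max\{\psi,\psi'\}>0$. Thus $\|\bar X-\bar X'\|\le80\tau/n$ at every step.

Every entry of the transcript is conditionally Gaussian, and the queries have the same conditional law under both datasets. The remaining entries contribute to the sum in Lemma 2.2 as follows.

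- The vectors $g_t$ contribute at most $T(80\tau/n)^2/(2\nu^2)=3200\rho/\Lambda$.
- The points $y_t$ with $t\ge1$ contribute at most $(8/n)^2\Lambda\mu^2/(2s_0^2)=0.32\rho$.
- There are at most $2\Lambda^2/\mu$ rounds of $\mathsf{Locate}$. Each contributes at most $32d\Lambda/n^2=32\Lambda\kappa^2\rho$, for a total of at most $64\rho/\Lambda$.

For large $C_1$, the sum is at most $\rho$. The queries and the output are functions of the transcript, so they are $\rho$-zCDP.

*Utility.* In the ideal run, the secret path is independent of the shift and the blur. Given the data, the secret path and the shift, we have $y_t\sim\mathcal N(u_t,\theta_t^2s^2I)$. Consider four conditions on this run.

1. Inequality (4) always holds. This fails with probability at most $1/N$.
2. Every $X_i$ is within $\zeta$ of $\nabla\hat L(u_t;Z_i)$. By Lemma 4.2, this fails with probability at most $nT\zeta\le2/N$.
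3. In round $i$ of every call to $\mathsf{Locate}$, the noise has norm at most $R_i/2$. This fails with probability at most $(J+1)i_*e^{-\Omega(\Lambda)}\le1/N$.
4. The budget in step 1 is never exceeded. For each power of two $h\le H$, we have $\Pr[h_t=h]\le1/h$. Lemma 4.3 therefore bounds the expected total by $O(\mu^2\log H)$. By Markov's inequality, this condition fails with probability $O(1/C_1)$.

Couple the real and ideal runs with the same data, shift, blur noise and sampling noise. At each step, couple their vectors $g_t$ maximally.

Suppose that the runs have agreed so far and that no condition has failed. Then clipping and the budget have no effect in the real run, and every $X_i$ is within $2\tau$ of $\nabla\hat L_{\mathcal P}(u_t)$. Hence $\psi=1$ and $\|\bar X-\nabla\hat L_{\mathcal D}(u_t)\|\le\zeta$. The next coupling therefore fails with probability at most $\zeta/\nu$. Summing over the steps gives $T\zeta/\nu\le2/N$.

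For large $C_1$, all four conditions hold and the runs agree with probability at least $0.9$. The output is then within $N^{-3}$ of the ideal $x_J$. By Lemma 4.5 and Markov's inequality, the smoothed excess risk of that point is $O(\alpha+1/\sqrt{nm})$ with probability at least $0.9$. Finally, $s\sqrt d=40N^{1/p}\Lambda^5\kappa^3$, so (1) gives the stated bound. ∎

## 5 Conclusion

The algorithm of Asi and Liu releases its iterates and gains a factor $\sqrt m$ from the users' samples. Under zCDP, these two properties are compatible only up to $m\approx\kappa^{-4}$, after which the optimal risk is $\tilde\Theta(\kappa^3)$.

Two questions remain. Our lower bound requires $n\sqrt\rho\lesssim d^{2/3}$, and we do not know the optimal rate with more users. Also, our algorithm takes quasi-polynomial time to come within logarithmic factors of the barrier, and we do not know whether polynomial time suffices.

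## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.2

Suppose first that $\|x\|\ge3$. Then $3\|x\|-6\ge\|x\|$, while $W_j(x)-3b$ and $\Gamma_j(x)$ are at most $\|x\|$ for all $j$. Hence $f(x)=f_k(x)>0$.

Now let $\|x\|<3$, and let $z$ be the component of $x$ orthogonal to $v_1,\dots,v_k$. The definition of $W_k$ gives

$$\phi(z)\le W_k(x)\le\phi(z)+b\|x\|\le4\phi(z),$$

where the middle inequality takes $a_j=\langle v_j,x\rangle$. Put $M=\max\{W_k(x),G\|Ax\|\}$, so that $M\ge\max\{b,\|z\|\}$. Since $\operatorname{dist}(z,S^+)\le\operatorname{dist}(x,S)$, every $j>k$ satisfies

$$|\langle v_j,x\rangle|=|\langle v_j,z\rangle|\le\eta\|z\|+10\|Ax\|+\eta b\le3\eta M=\frac M{100K}.\tag{5}$$

We first show that $\max\{W_K(x),G\|Ax\|\}=M$. If $M=G\|Ax\|$, this follows from $W_K\le W_k$. Otherwise, let $a$ attain the minimum in $W_k(x)$, and put $y=x-\sum_{j\le k}a_jv_j$. Then $M\le4\phi(z)\le4\phi(y)$. By (5), for $j>k$,

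$$|\langle v_j,\nabla\phi(y)\rangle|=\frac{|\langle v_j,x\rangle|}{\phi(y)}\le\frac1K.$$

Thus $a$, padded with zeros, satisfies the optimality conditions for $W_K(x)$. Hence $W_K(x)=W_k(x)=M$.

It remains to consider the chain. If $M>6b$, every piece with index $j>k$ is at most $M/100<M-3b$. These pieces do not affect the maximum, and $f(x)=f_k(x)>0$.

If $M\le6b$, then (5) gives $|\langle v_j,x\rangle|\le\gamma/2$ for $j>k$. The piece with index $k+1$ then dominates all later pieces. Therefore

$$f(x)=f_k(x)\ge-(K+\tfrac12)\gamma\ge-b/2.\qquad∎$$

### A.2 Proof of Lemma 3.3

Fix $A$ and the algorithm's coins, and consider the following simulated run. After each query, update $S$. If $\dim S=k<K$, answer using $f_k$ in place of $f$. If $\dim S=K$, stop.

Let $S_k$ be the value of $S$ when its dimension reaches $k$, or $\{0\}$ if this never happens. All answers before that moment use one of $f_0,\dots,f_{k-1}$. Hence the subspace $S_k^+=S_k+\operatorname{span}(v_1,\dots,v_k)$ is determined by $v_1,\dots,v_k$. Its dimension is at most $2K$.

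Given $v_1,\dots,v_k$, each $v_j$ with $j>k$ is uniform on the unit sphere of a space of dimension at least $d/3$. The norm of its projection onto $S_k^+$ is a $1$-Lipschitz function with mean at most $\sqrt{6K/d}\le\eta/2$. By concentration on the sphere, this norm exceeds $\eta$ with probability at most $2e^{-c'd/K^2}$, for an absolute constant $c'>0$. The union bound over the pairs $k<j$ is at most $2K^2e^{-c'C_0K}\le0.1$ for large $C_0$.

Suppose that none of these events occurs. Let $q$ be a query answered while $\dim S=k<K$. Since $\|A\|\le2$, every $x$ with $\|x-q\|\le r$ satisfies

$$\operatorname{dist}(x,S_k)\le10\|Aq\|+r\le10\|Ax\|+21r=10\|Ax\|+\eta b.$$

By Lemma 3.2, $f=f_k\ge-b/2$ on this ball. The simulated answer is therefore the true one, and $F(q)\ge-b/2$.

By induction, the real and simulated runs agree until the $K$-th exposing query. If there is no such query, the bound on $F$ applies to $q_Q$. ∎

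### A.3 Proof of Lemma 3.4

Fix the queries, and remove the conditioning on $\|A\|\le2$ at the cost of a factor $2$. Consider a subsequence $q'_1,\dots,q'_K$, and let $\Delta_j$ be the distance from $q'_j$ to the span of $q'_1,\dots,q'_{j-1}$. For these to be the first $K$ exposing queries, we need $\|Aq'_j\|<\Delta_j/10$ for every $j$. In particular, we may assume that all $\Delta_j$ are positive.

Write $d'=\lfloor d/2\rfloor\ge d/3$. Given $Aq'_1,\dots,Aq'_{j-1}$, the vector $Aq'_j$ is Gaussian with covariance $(\Delta_j^2/d)I_{d'}$. A ball has the largest Gaussian measure when it is centered at the mean. By the Chernoff bound, the conditional probability of the $j$-th event is therefore at most

$$\Pr[\chi^2_{d'}<0.03d']\le(0.03e)^{d'/2}\le e^{-d/3}.$$

There are at most $Q^K\le e^{Kd/6}$ subsequences. Hence $\Pr[\mathcal E]\le2e^{Kd/6}e^{-Kd/3}=2e^{-Kd/6}$. ∎

## B Missing Proofs in Section 4

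### B.1 Proof of Lemma 4.2

Translate and rescale so that $x=0$ and $s=1$. Write $y=\theta\xi$ with $\xi\sim\mathcal N(0,I)$. Let $g=\sum_{j\ge0}g_j$ be the Hermite decomposition of $g$ by degree. Its terms are orthogonal in Gaussian $L^2$, their squared norms sum to at most $1$, and $g_0=\mathbb E\,g(Y)$ is the target. Mehler's formula [OD14, Chapter 11] states that

$$U(t):=\mathbb E_Y\,g\big(t\xi+\sqrt{1-t^2}\,Y\big)=\sum_{j\ge0}t^jg_j(\xi).$$

*Extrapolation.* Let $h=\zeta/(2\sqrt d)$ and $t_i=\theta(1-ih/k)$ for $0\le i\le k$. Let $\lambda_i=\prod_{l\ne i}t_l/(t_l-t_i)$ be the Lagrange coefficients for evaluation at $0$. Then

$$\sum_i|\lambda_i|\le\sum_i\frac{(k/h)^k}{i!\,(k-i)!}=\frac{(2k/h)^k}{k!}\le(6/h)^k.$$

The sum $\sum_i\lambda_it_i^j$ equals $1$ for $j=0$ and vanishes for $1\le j\le k$. For $j>k$, the interpolation remainder formula bounds its absolute value by $\binom j{k+1}\theta^j\le(2\theta)^j$. By orthogonality,

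$$\mathbb E_\xi\Big\|\sum_i\lambda_iU(t_i)-g_0\Big\|^2\le(2\theta)^{2k}\le\frac{\zeta^4}{16}.$$

The extrapolation error therefore exceeds $\zeta/2$ with probability at most $\zeta/3$.

*Sampling.* Let $P_i$ be the density of $\mathcal N(t_i\xi,(1-t_i^2)I)$. The query points $z_1,\dots,z_M$ are drawn from $P_0$, and the estimator is

$$\frac1M\sum_{l=1}^M\sum_{i=0}^k\lambda_i\frac{P_i(z_l)}{P_0(z_l)}\,g(z_l).$$

Given $\xi$, its mean is $\sum_i\lambda_iU(t_i)$.

By Markov's inequality, $h\|\xi\|\le1$ except with probability $\zeta^2/4\le\zeta/3$. Assume this, and write $1-t_i^2=(1-\theta^2)(1+a)$, where $0\le a\le h/7$. A Gaussian integral gives

$$\int\frac{P_i^2}{P_0}=(1-a^2)^{-d/2}\exp\Big(\frac{(\theta-t_i)^2\|\xi\|^2}{(1-\theta^2)(1-a)}\Big)\le2.$$

The conditional variance of the estimator is thus at most $2(6/h)^{2k}/M$. With $M=\lceil24(6/h)^{2k}/\zeta^3\rceil$, the sampling error exceeds $\zeta/2$ with probability at most $\zeta/3$. A union bound over the three failure events completes the proof. ∎

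### B.2 Proof of Lemma 4.3

Fix a block $k$ and condition on its start. Let

$$\varphi(v)=A_{k+1}f\big((1-\mu)x_k+\mu v\big),\qquad q(v)=\tfrac12\|v-w_k\|^2,\qquad F=\varphi+q.$$

The direction $d_t=a_kg_t+v_t-w_k$ is an unbiased estimate of $\nabla F(v_t)$. Let $a=2\mu/\alpha$, so that $a_k\le a\le N$, and put

$$\gamma=\eta\big((a+2)^2+a^2d\nu^2\big).$$

Then $\eta\,\mathbb E\|d_t\|^2\le\gamma$. Since $d\nu^2=JH\Lambda^2\kappa^2/m$, (3) gives

$$J\gamma\le\frac{4N^2(N+2)^2}{N^4}+\frac{16(J\mu)^2\Lambda^2\kappa^2}{m\alpha^2}=O(1).$$

For every $z\in\Theta$, the projection step satisfies

$$\|v_{t+1}-z\|^2\le\|v_t-z\|^2-2\eta\langle d_t,v_t-z\rangle+\eta^2\|d_t\|^2.\tag{6}$$

*Convergence.* Sum (6), divide by $2\eta H=8$, and use the convexity of $q$. Simultaneously for all $z\in\Theta$, we get

$$\frac1H\sum_t\big[\langle a_kg_t,v_t-z\rangle+q(v_t)\big]\le\frac54q(z)+\frac\eta{2H}\sum_t\|d_t\|^2.$$

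Take $z=w_{k+1}$, which minimizes the $\frac54$-strongly convex function $\frac1H\sum_t\langle a_kg_t,z\rangle+\frac54q(z)$ over $\Theta$. Comparing it with a minimizer $x^*$ of $f$ over $\Theta$ yields

$$\frac1H\sum_t\big[\langle a_kg_t,v_t-x^*\rangle+q(v_t)\big]\le\frac58\big(\|w_k-x^*\|^2-\|w_{k+1}-x^*\|^2\big)+\frac\eta{2H}\sum_t\|d_t\|^2.$$

By convexity,

$$\mathbb E\langle a_kg_t,v_t-x^*\rangle\ge\mathbb E\varphi(v_t)-\varphi(x^*),$$

$$\frac1H\sum_t\varphi(v_t)\ge A_{k+1}f(x_{k+1}),\qquad\varphi(x^*)\le A_kf(x_k)+a_kf(x^*).$$

Define $\Psi_k=A_k(f(x_k)-f(x^*))+\frac58\|w_k-x^*\|^2$ and $V_k=\frac1H\sum_t\mathbb E\,q(v_t)$. Since $A_{k+1}=A_k+a_k$, we obtain $\mathbb E\Psi_{k+1}+V_k\le\Psi_k+\gamma/2$. As $\Psi_0\le5$, taking full expectations and summing over the blocks gives

$$\mathbb E\Psi_J+\sum_{k<J}\mathbb EV_k=O(1).\tag{7}$$

The first claim follows from $A_J\ge1/\alpha$.

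*Regularity.* Return to a single block. Let $v^*$ minimize $F$ over $\Theta$, and set

$$R=\|w_k-v^*\|,\qquad e_t=2\eta\,\mathbb E[F(v_t)-F(v^*)]+\eta\gamma\ge0.$$

Using (6) with $z=v^*$ gives, for all $t\le H$,

$$\mathbb E\|v_t-v^*\|^2+\sum_{t'<t}e_{t'}\le R^2+8\gamma.\tag{8}$$

Strong convexity gives $e_t\ge\eta\,\mathbb E\|v_t-v^*\|^2$. So the average of $\mathbb E\|v_t-v^*\|^2$ over $t<H$ is at most $(R^2+8\gamma)/4$. Averaging the inequality $R^2\le4q(v_t)+2\|v_t-v^*\|^2$ now yields

$$R^2\le8V_k+8\gamma.$$

For $t\ge h$, apply (6) with $z=v_{t-h}$ to steps $t-h,\dots,t-1$. Since $F\ge F(v^*)$ on $\Theta$, this gives $\mathbb E\|v_t-v_{t-h}\|^2\le he_{t-h}$. For $t<h$, (8) gives $\mathbb E\|v_t-v_0\|^2\le4(R^2+8\gamma)$. Therefore

$$\sum_{t<H}\mathbb E\|v_t-v_{\max\{t-h,0\}}\|^2\le5h(R^2+8\gamma)\le40h(V_k+2\gamma).$$

Within a block, $u_t-u_{t'}=\mu(v_t-v_{t'})$. Summing over the blocks and using (7) proves the second claim. ∎

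### B.3 Proof of Lemma 4.4

For each unchanged vector, $n_i$ changes by at most $1$, so $\phi_i$ changes by at most $3/n$. The remaining weight changes by at most $1$. Thus $|\Phi-\Phi'|\le4$ and $|\psi-\psi'|\le8/n$.

By symmetry, suppose that $\psi>0$. Then $\Phi>n/2$ and $\Phi'>0$. A vector with positive weight in either input is within $4\tau$ of more than $2n/3-1$ of the $n-1$ common vectors. Any two such vectors therefore share a neighbor and are within $8\tau$ of each other. In particular, each is within $8\tau$ of $\bar X'$. Now

$$\Phi(\bar X-\bar X')=\sum_i\phi_i(X_i-\bar X')-\sum_i\phi'_i(X'_i-\bar X').$$

The unchanged vectors contribute at most $3\cdot8\tau$ to the norm of the right side. The two versions of the changed vector contribute at most $2\cdot8\tau$. Hence $\|\bar X-\bar X'\|\le40\tau/\Phi\le80\tau/n$. ∎

### B.4 Proof of Lemma 4.5

As in [BS23, AL24], we use privacy to control the dependence of the iterates on the data. Define a *clipped run* from the ideal run by projecting each $\nabla\hat L(u_t;Z_i)$ onto the ball of radius $\tau$ about $\nabla\hat L_{\mathcal P}(u_t)$ before averaging.

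For fixed $\mathcal P$, each step has sensitivity $2\tau/n$. By Lemma 2.2, the secret path $\mathcal M(\mathcal D)$ of the clipped run is $(2/\Lambda)$-zCDP. It is therefore $(1,\delta_0)$-DP with $\delta_0=e^{-\Lambda/32}$.

Let $\mathcal D^{(i)}$ be $\mathcal D$ with $Z_i$ replaced by an independent copy. For any function $B$ with values in $[0,B_0]$, each of the two expectations

$$\mathbb E\,B(\mathcal M(\mathcal D),Z_i),\qquad\mathbb E\,B(\mathcal M(\mathcal D^{(i)}),Z_i)\tag{9}$$

is at most $e$ times the other, plus $B_0\delta_0$.

Take $B$ to be the indicator that (4) fails at a given step. By (2), the second expectation is at most $2e^{-\Lambda/8}$. A union bound over the $nT\le2N^7$ pairs of users and steps shows that (4) holds throughout the clipped run with probability at least $1-1/N$, for large $C_1$. With shared noise, the clipped and ideal runs coincide on this event. This proves the first claim.

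For the second claim, we use a Bregman decomposition of the kind used in [CLY24]. Let $x^\circ$ minimize $\hat L_{\mathcal P}$ over $\Theta$, and set

$$B(x,Z)=\hat L(x;Z)-\hat L(x^\circ;Z)-\big\langle\nabla\hat L(x^\circ;Z)-\nabla\hat L_{\mathcal P}(x^\circ),\,x-x^\circ\big\rangle.$$

Convexity and the optimality of $x^\circ$ give $B\ge0$ on $\Theta$, and the Lipschitz bound gives $B\le6$. For fixed $x$, the mean of $B(x,Z)$ is $\hat L_{\mathcal P}(x)-\hat L_{\mathcal P}(x^\circ)$.

Apply (9) to the last iterate $x_J$ of the clipped run, and average over $i$. Since $\mathbb E\|\nabla\hat L_{\mathcal D}(x^\circ)-\nabla\hat L_{\mathcal P}(x^\circ)\|\le1/\sqrt{nm}$, we get

$$\mathbb E\big[\hat L_{\mathcal P}(x_J)-\hat L_{\mathcal P}(x^\circ)\big]\le e\,\mathbb E\big[\hat L_{\mathcal D}(x_J)-\hat L_{\mathcal D}(x^\circ)\big]+\frac{2e}{\sqrt{nm}}+6\delta_0.$$

Passing to the ideal run changes both sides by $O(1/N)$. In that run, Lemma 4.3 with $f=\hat L_{\mathcal D}$ bounds the expectation on the right by $O(\alpha)$. ∎
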